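\documentclass[a4paper,12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hS}{\widehat S}
\newcommand{\hb}{\widehat\beta}
\newcommand{\tb}{\widetilde\beta}
\newcommand{\hSig}{\widehat\Sigma}
\newcommand{\op}{o_{\PP}}
\newcommand{\Op}{O_{\PP}}

\title{Hybrid orthogonalization on reused data:\\ the bias inherited from screening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hybrid orthogonalization (HOT) projects out a screened set of predictors before
estimating a coefficient $\beta_j$. Its theory takes the set to be independent of
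the data, while in practice one sample serves both purposes. We determine the
effect of this reuse under Gaussian designs with a sparse precision row. For a
class of rules that includes marginal screening, HOLP and the lasso, the leading
bias is $(D/n)(\tb_j-\beta_j)$. Here $D$ is the realized search degrees of
freedom, and $\tb_j$ is the value that the rule itself assigns to $\beta_j$.
After sure independence screening or HOLP, coverage of a strong coefficient is
lost at order $\sqrt n/\log p$ false positives, and we find the exact shift.
After the lasso, HOT has the oracle normal limit for every sparsity
$s=o(n/\log p)$, with no sample splitting and no condition on signal strength.
If the target column is left out of the same lasso, coverage can be lost at
$s\asymp\sqrt{n/\log p}$. All results also hold for least squares after double
selection.
\end{abstract}

\section{Introduction}

Many analyses of high-dimensional data first choose a set of predictors and then
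estimate a coefficient while adjusting for that set. When both steps use the same
observations, the chosen predictors are correlated with the noise, and the usual
confidence interval loses its justification.

Three kinds of guarantee are standard. Post-double-selection \cite{BCH} is valid
when the sparsity is $o(\sqrt n/\log p)$. Cross-fitting \cite{DML} relaxes this
requirement by splitting the sample. Zhao, Witten and Shojaie \cite{ZWS} give
conditions under which the lasso selects a deterministic set, so that the
dependence disappears. Outside these settings reuse is known to be harmful.
Fan, Guo and Hao \cite{FGH} showed that it deflates the residual variance. Lee
and Taylor \cite{LT} observed undercoverage after marginal screening and built
conditional intervals for the coefficients of the selected model. Wang, He and Xu
\cite{WHX} identified an over-fitting bias in the refitted coefficient and
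proposed methods to avoid it.

Li, Zheng, Zhou and Zhu \cite{HOT} introduced hybrid orthogonalization (HOT). It
combines an exact projection on a screened set $\hS$ with the relaxed projection
of \cite{ZZ} on the other columns, and it allows $|\hS|$ to be far above
$\sqrt n$. Their Definition~1 requires $\hS$ to be independent of the data.
Their simulations, however, show almost no change when sure independence
screening (SIS) \cite{FL} or HOLP \cite{WL} is run on the same sample, and they
suggest that the requirement is mainly technical. Their theory also treats all
screening and selection rules alike. This raises a question: once the data are
reused, what does HOT inherit from the rule that produced $\hS$?

We show that it inherits a fraction of the rule's own estimation error. Many
rules see the column $x_j$ only through a partial residual $y-\tb_jx_j$. We call
$\tb_j$ the \emph{anchor} of the rule. For such rules,
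\begin{equation}\label{law}
 \hb_j-\beta_j\ \approx\ \text{oracle noise}\ +\ \frac Dn\,(\tb_j-\beta_j),
\end{equation}
where $D$ is the realized value of the search degrees of freedom of Tibshirani
\cite{Tib15}. Over-fitting therefore causes bias only in combination with a
misplaced anchor.

The closest formula we know is due to Bellec and Zhang \cite{BZ}. They show that
the de-biased lasso retains the fraction $|\hS|/n$ of the lasso's error unless
it is adjusted for degrees of freedom. That estimator is continuous in the data.
A refit jumps whenever $\hS$ changes, and $D$ measures the contribution of these
jumps. Our proof conditions on the anchor by a Kac--Rice change of variables
\cite{AW}. Optimality conditions have been used as coordinates before, for
example in \cite{Zhou}. For the lasso we also use the leave-one-out idea of
\cite{JM} and a Lipschitz concentration argument of the kind found in
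\cite{BZ,CMW}.

\subsection{Contributions and organization}

\begin{enumerate}
\item We prove \eqref{law} for random sets whose size may be far above $\sqrt n$
(Theorem~\ref{main}). The set need not contain all the signals.
\item For SIS and HOLP with $k$ false positives, the bias is
$-2\beta_j(1-R^2)k\log(p/k)/n$ to first order, where $R^2$ is the population
coefficient of determination. With the model size chosen by BIC, as in
\cite{HOT}, coverage can tend to zero (Theorem~\ref{sis}).
\item After a lasso on all columns, HOT and double selection are asymptotically
normal for $s=o(n/\log p)$ (Theorem~\ref{lasso}). Under our design conditions
this removes three assumptions of \cite{HOT}: independence, sure screening, and
the bound $o(\sqrt n/\log p)$ on the number of weak signals.
\item If that lasso omits $x_j$, as the outcome lasso of \cite{BCH} does, the
conclusion fails at $s\asymp\sqrt{n/\log p}$, even when $x_j$ is independent of
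all other predictors (Theorem~\ref{omit}).
\end{enumerate}

Section~\ref{me} defines the estimators and the anchors. Section~\ref{tr} states
the results, and Section~\ref{dis} discusses their scope. All proofs are in the
appendices.

\subsection{Notation}
For vectors, $\|\cdot\|$ is the Euclidean norm. For matrices, $\|\cdot\|$ is the
spectral norm and $\|\cdot\|_\infty$ is the largest absolute row sum. The matrix
$X_T$ has the columns of $X$ in $T$, and $X_{-l}$ has all columns but the $l$th.
We write $P_T$ for the projection on the span of $X_T$, and put
$\hSig=X^\top X/n$ and $\lambda_0=\sqrt{(\log p)/n}$. Vectors indexed by a subset
of $[p]$ are padded with zeros when needed. Constants $c,C>0$ may change from
line to line. Limits are taken along arbitrary parameter sequences that satisfy
the stated conditions.

\section{Hybrid orthogonalization on reused data}\label{me}

\subsection{Setup and motivation}

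Let $y=X\beta+\eps$ with $p\ge n$. The rows of $X=(x_1,\dots,x_p)$ are
independent $N(0,\Sigma)$, and $\eps\sim N(0,I_n)$ is independent of $X$. Taking
unit noise variance only fixes the scale. With $\Phi=\Sigma^{-1}=(\phi_{kl})$,
write
\[
 x_l=X_{-l}\gamma_l+e_l,\qquad e_l=X\Phi_{\cdot l}/\phi_{ll}\sim N(0,\omega_l^2I_n),
 \qquad \omega_l^2=1/\phi_{ll}.
\]
The vector $e_l$ is independent of $X_{-l}$. Fix a target $j$ and a set
$\hS=\hS(X,y)$, and put
\[
 A=\hS\setminus\{j\},\quad d=|A|,\quad B=[p]\setminus(A\cup\{j\}),\quad
 P=P_A,\quad Q=I_n-P.
\]
The HOT vector of \cite{HOT} is $z=Qx_j-QX_B\widehat\gamma$, where
\[
 \widehat\gamma\in\arg\min_{w\in\R^B}\Big\{\frac1{2n}\|Qx_j-QX_Bw\|^2
 +\lambda_j\sum_{l\in B}v_l|w_l|\Big\},\qquad v_l=\frac{\|Qx_l\|}{\sqrt n}.
\]
We take $\lambda_j=c_z\lambda_0$ for a large constant $c_z$. The estimator and
its interval are
\begin{equation}\label{hot}
 \hb_j=\frac{z^\top y}{z^\top x_j},\qquad
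 \mathrm{CI}_j=[\hb_j\pm \mathsf q_\alpha\widehat\sigma\tau_j],\qquad
 \tau_j=\frac{\|z\|}{|z^\top x_j|}.
\end{equation}
Here $\mathsf q_\alpha$ is the standard normal $(1-\alpha/2)$-quantile, and
$\widehat\sigma$ is any consistent estimate of the noise level.

We treat \emph{double selection} alongside HOT. Let $s_0$ be the number of
nonzero entries in row $j$ of $\Phi$. Let $\check\gamma$ be any estimate, such as
the nodewise lasso, for which with probability tending to one
\begin{equation}\label{check}
 \|\check\gamma\|_0\le Cs_0,\qquad \|X_{-j}(\check\gamma-\gamma_j)\|^2\le Cs_0\log p.
\end{equation}
Take $z$ to be the least squares residual of $x_j$ on the columns in
$A\cup\operatorname{supp}\check\gamma$. Then \eqref{hot} is the coefficient of
$x_j$ in the least squares fit on these columns and $x_j$. If $\gamma_j=0$, the
choice $\check\gamma=0$ gives the plain refit.

Put $m=X_{-j}\beta_{-j}$ and $Y=y-\beta_jx_j=m+\eps$. If $\beta_j$ were known,
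the refit would estimate $m$ with error
\[
 h=PY-m=P\eps-Qm.
\]
Define
\begin{equation}\label{D}
 D=\eps^\top h-d,\qquad D_0=\|P\eps\|^2-d.
\end{equation}
The mean of $D$ is the degrees of freedom of this refit minus its expected
dimension, which is the search degrees of freedom of \cite{Tib15}. It is zero for
an independent set. If $\hS$ contains all signals, then $D=D_0$.

The numerator of $\hb_j-\beta_j$ is close to
$e_j^\top QY=e_j^\top\eps-e_j^\top h$. The first term is the oracle noise, of
order $\sqrt n$. Even when $\hS$ contains all signals, a bound that is uniform
over sets controls the second term only by $d\log p$. To go beyond
$d\log p\asymp\sqrt n$, we must use how the set was chosen.

\subsection{Anchored screening rules}\label{anch}

\begin{definition}[Anchored set]\label{def}
Fix $l\in[p]$ and the following nonrandom, measurable objects: maps
$f_1,\dots,f_M$ from $(X_{-l},u)$, $u\in\R^n$, to subsets of $[p]\setminus\{l\}$;
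a map $r(X_{-l},u)\in\R^n$; a function $q:\R\to\R$; an interval $I$; and a number
$K\ge0$. Assume that $r(X_{-l},\cdot)$ and $q$ are affine on each set of a finite
Borel partition, with linear parts $G$ and $q'$. We say that $\hS$ is
\emph{anchored} at a statistic $\tb_l$ on the event that, with $u=y-\tb_lx_l$,
\begin{enumerate}
\item[(i)] $\hS\setminus\{l\}$ is one of the sets $f_i(X_{-l},u)$;
\item[(ii)] either $\tb_l=0$, or $\tb_l\in I$ and
\[
 x_l^\top r(X_{-l},u)=q(\tb_l),\qquad
 0<|x_l^\top Gx_l+q'|\le K\|r(X_{-l},u)\|.
\]
\end{enumerate}
The \emph{complexity} of the anchor is $\Lambda_l=M(1+K|I|)$.
\end{definition}

Only $\log\Lambda_l$ enters the bounds. The main examples are as follows.

\emph{Marginal screening.} Suppose each column is scored by a function of
$(x_l,y)$, and fewer than $n$ top columns are kept. Their number may depend on the
data in any way. Then $\hS\setminus\{l\}$ is an initial segment of the ranking of
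the other columns. Hence $\tb_l=0$ and $\Lambda_l=n$. This covers SIS, rank
screening and distance correlation screening.

\emph{HOLP.} Columns are ranked by the absolute entries of
$\tb=X^\top(XX^\top)^{-1}y$. The vector $r=(XX^\top)^{-1}y$ satisfies
$X_{-l}X_{-l}^\top r=y-\tb_lx_l$. So we may take
$r(X_{-l},u)=(X_{-l}X_{-l}^\top)^{-1}u$, $q(t)=t$ and $M=n$.

\emph{The lasso.} Let $\tb$ minimize $\|y-Xw\|^2/(2n)+\lambda\|w\|_1$, and let
$\hS$ be its support. Then $\tb_{-l}$ is the lasso fit of $u$ on $X_{-l}$. Almost
surely this fit is unique for all $u$, with linearly independent active columns
\cite{Tib13}. Let $r$ be its residual. On the set of $u$ with given support $T$
and given signs, $r$ is affine with $G=I_n-P_T$. The optimality condition for
$\tb_l$ gives $q(t)=n\lambda\operatorname{sgn}(t)$, and $M=1$.

\section{Theoretical Properties}\label{tr}

\subsection{Theoretical results for general anchored rules}

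\begin{condition}\label{c1}
For a constant $L\ge1$, we have $\|\Phi\|_\infty\le L$ and
$\|(\Phi_{TT})^{-1}\|_\infty\le L$ for all $T\subset[p]$.
\end{condition}

\begin{condition}\label{c2}
$s_0\log p=o(\sqrt n)$.
\end{condition}

\begin{condition}\label{c3}
There are a constant $C_0$ and numbers $\bar d\ge1$ with
$\max_l\log\Lambda_l\le C_0\log p$ and $(1+\log\Lambda_j)\,\bar d\log p=o(n)$,
such that with probability tending to one:
\begin{enumerate}
\item[(a)] $\hS$ is anchored at $\tb_l$ for every $l\notin A$;
\item[(b)] $|\tb_j-\beta_j|\le C_0$, and $|\beta_l|+|\tb_l|\le C_0\lambda_0$ for all
$l\in B$;
\item[(c)] $d\le\bar d$ and $\|Qm\|^2\le C_0\bar d\log p$.
\end{enumerate}
\end{condition}

Condition~\ref{c1} places the eigenvalues of $\Sigma$ in $[1/L,L]$. It holds when
$\Phi$ has bounded diagonal and is diagonally dominant with a fixed margin. This
includes the matrices $(\varrho^{|k-l|})$ used in the simulations of \cite{HOT}.
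A condition of the same type appears in \cite{JM}. Condition~\ref{c2} concerns
only the target's row. Condition~\ref{c3} says that the rule drops no coefficient
far above the noise level. It may drop as many as $\bar d$ coefficients at that
level.

\begin{theorem}\label{main}
Assume Conditions~\ref{c1}--\ref{c3}, and let $c_z$ be a sufficiently large
constant, depending on $L$ and $C_0$. Put $W_j=\phi_{jj}e_j^\top\eps/\sqrt n$, so
that $W_j/\sqrt{\phi_{jj}}$ converges in law to $N(0,1)$. For both HOT and double
selection, $n\tau_j^2/\phi_{jj}\to1$ in probability, and
\begin{equation}\label{exp}
 \sqrt n(\hb_j-\beta_j)=W_j+\{1+\op(1)\}\frac{(\tb_j-\beta_j)D}{\sqrt n}+\op(1)
 +\Op\Big(\frac{(\tb_j-\beta_j)^4D_0^2}{n^{3/2}}\Big).
\end{equation}
\end{theorem}

Since $D_0=\op(n)$, the last term is absorbed by the second whenever
$D_0=\Op(|D|)$. In particular, this happens when $\hS$ contains all signals. The
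last term is negligible in each application below. The theorem shows that marginal screening
causes no first-order bias when $\beta_j=0$, even if $D\gg\sqrt n$. Tests of
$\beta_j=0$ thus keep their level, and coverage averaged over mostly null
coefficients can hide the failure described next.

In the following three theorems $c_z$ is again a sufficiently large constant, and
the conclusions hold for both estimators.

\subsection{Theoretical results for SIS and HOLP}

Let $S$ be the support of $\beta$. Put $\sigma_y^2=1+\beta^\top\Sigma\beta$ and
$R^2=1-\sigma_y^{-2}$. SIS ranks the columns by $|x_l^\top y|$.

\begin{condition}\label{c4}
We have $\Sigma_{ll}=1$ for all $l$, $\sigma_y\le C$, $p\ge n^2$ and
$\min_{l\in S}|(\Sigma\beta)_l|/\lambda_0\to\infty$. The integers $k\to\infty$
satisfy $k\log p\log n=o(n)$ and $|S|=O(k)$. Only $o(k)$ indices $l\notin S$ have
$|(\Sigma\beta)_l|>n^{-1/2}$.
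\end{condition}

This setting is favorable to screening, and all signals are retained with
probability tending to one.

\begin{theorem}\label{sis}
Assume Conditions~\ref{c1}, \ref{c2} and \ref{c4}, and rank the columns by SIS or
HOLP.
\begin{enumerate}
\item[(a)] If $\hS$ consists of the top $|S|+k$ columns, then
\[
 \sqrt n(\hb_j-\beta_j)=W_j-\{1+\op(1)\}\,\beta_j(1-R^2)\frac{2k\log(p/k)}{\sqrt n}+\op(1).
\]
\item[(b)] Suppose also that $|S|=o(k)$, $|\beta_j|\ge c$,
$k\log p/\sqrt n\to\infty$ and $2(1-R^2)\log(p/k)\ge(1+c_0)\log n$ for a constant
$c_0>0$. Let $\hS$ minimize $n\log\|(I_n-P_{\hS})y\|^2+|\hS|\log n$ over initial
segments of length at most $|S|+k$. Then $\PP(\beta_j\in\mathrm{CI}_j)\to0$.
\end{enumerate}
\end{theorem}

For $|\beta_j|\ge c$, part (a) gives nominal coverage if and only if
$k\log p=o(\sqrt n)$. The relative shrinkage is the same for all such
coefficients, and it depends on $\Sigma$ only through $R^2$.

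Independence therefore cannot simply be deleted from \cite[Theorem~4]{HOT}. Take
$\Sigma=I_p$, $p=n^2$ and $|S|=k=\lfloor n^{0.6}\rfloor$. Let $\beta_j=1$, and let
the other signals equal $n^{-0.3}$. All other assumptions of that theorem hold,
but coverage tends to zero. The factor $1-R^2$ suggests why the first simulation
in \cite{HOT} showed no such effect, since it is about $1/150$ there.

\subsection{Theoretical results for the lasso}

\begin{theorem}\label{lasso}
Assume Conditions~\ref{c1} and \ref{c2}, and let $\|\beta\|_0\le s$ with $s\ge1$
and $s\log p=o(n)$. Let $\hS$ be the support of the lasso of $y$ on $X$ with
$\lambda=c_\lambda\lambda_0$, where $c_\lambda$ is a sufficiently large constant.
Then
\[
 \sqrt n(\hb_j-\beta_j)=W_j+\op(1),\qquad \PP(\beta_j\in\mathrm{CI}_j)\to1-\alpha.
\]
\end{theorem}

The nonzero coefficients are arbitrary. All of them may lie at the selection
threshold, so $\hS$ may be highly random and may miss a fixed fraction of them.
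The proof shows that $|\tb_j-\beta_j|=\Op(\lambda_0)$ and
$D=\Op(s\sqrt{\log p})$. The bias in \eqref{exp} is then $\Op(s\log p/n)$.

The guarantee of \cite{BCH} requires $s\log p=o(\sqrt n)$, and the product-rate
condition of \cite{DML} requires $ss_0\log^2p=o(n)$ together with sample
splitting. Those results allow more general designs. For the de-biased lasso,
the ranges $s=o(n/\log^2p)$ and, after adjustment, $s=o(n/\log p)$ were reached in
\cite{JM} and \cite{BZ}. Theorem~\ref{lasso} shows that refitting reaches the
latter range with no adjustment.

The next result shows that the theorem depends on $x_j$ being in the lasso.

\begin{theorem}\label{omit}
Let $\Sigma=I_p$, $\log p=o(\sqrt n)$, and $\beta_j=\theta$ for a fixed $\theta$.
Let $\lambda=c_\lambda\lambda_0$, where $c_\lambda$ is a sufficiently large
constant. Suppose that $s$ other coefficients equal $\lambda$ and the rest vanish,
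with $s\to\infty$ and $s\log p=o(n)$. Let $\hS$ be the support of the lasso of $y$
on $X_{-j}$ with penalty $\lambda$. Then
\[
 \sqrt n(\hb_j-\beta_j)=W_j-\{1+\op(1)\}\frac{\theta\,s\lambda}{\sqrt{2\pi(1+\theta^2)}}+\op(1).
\]
\end{theorem}

Leaving out $x_j$ moves the anchor to zero. For $\theta\ne0$, coverage is nominal
if and only if $s=o(\sqrt{n/\log p})$, and it tends to zero when
$s\gg\sqrt{n/\log p}$. There is no confounding in this example, so the bias comes
entirely from reuse of the data.

\section{Discussions}\label{dis}

Whether HOT needs an independent screening set depends on the screening rule.
Rules anchored at or near zero shrink the target in proportion to $D$. A lasso
that contains the target shrinks it too little to matter, throughout the range
$s=o(n/\log p)$. In practice, this argues for keeping the variable of interest in
the regression that selects the controls.

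The proofs use Gaussian designs and errors, a sparse precision row, and large
fixed tuning constants. They do not cover cross-validated lasso penalties or
local minimizers of nonconvex criteria. The results are asymptotic, and we have
not examined their accuracy in small samples.

\appendix
\numberwithin{equation}{section}
\section{Proofs of main results}

\subsection{Lemmas}

For $l\in[p]$ and $t\in\R$, put $\kappa=\omega_l(\beta_l-t)$,
$\rho=\sqrt{1+\kappa^2}$ and
\[
 a_l(t)=\frac{\eps+\kappa e_l/\omega_l}{\rho},\qquad
 b_l(t)=\frac{e_l/\omega_l-\kappa\eps}{\rho}.
\]
For fixed $t$ these are independent $N(0,I_n)$ vectors, independent of $X_{-l}$.
Since
\[
 u=y-tx_l=X_{-l}\{\beta_{-l}+(\beta_l-t)\gamma_l\}+\rho\,a_l(t),
\]
the vector $a_l(t)$ is a function of $(t,X_{-l},u)$, and $b_l(t)$ is independent
of $(X_{-l},u)$. We will use the identities
\begin{equation}\label{rot}
 e_l/\omega_l=(b_l+\kappa a_l)/\rho=\rho b_l+\kappa\eps,\qquad
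 \eps=(a_l-\kappa b_l)/\rho.
\end{equation}
The first lemma says that $b_l$ still behaves like a fresh Gaussian vector at the
random point $t=\tb_l$.

\begin{lemma}\label{key}
Assume Condition~\ref{c1}. Let $F:\R^n\to\R$ be $1$-Lipschitz and depend
measurably on $(t,X_{-l},u)$ and on a subset of $[p]\setminus\{l\}$. Let $\bar F$
be its integral against $N(0,I_n)$. Evaluate these arguments at $t=\tb_l$,
$u=y-\tb_lx_l$ and $\hS\setminus\{l\}$. Then, for every $\chi\ge1$,
\[
 \PP\big\{\hS\text{ is anchored at }\tb_l,\ |\tb_l-\beta_l|\le C_0,\
 |F(b_l(\tb_l))-\bar F|>5\sqrt\chi\big\}\le C\Lambda_l\exp(-\chi),
\]
where $C$ depends only on $L$ and $C_0$.
\end{lemma}

We apply it to linear forms with unit norm, for which $\bar F=0$. We also apply it
to $F(b)=\|\Pi b\|$ for a projection $\Pi$, for which
$|\bar F-\sqrt{\operatorname{rank}\Pi}|\le1$.

\begin{lemma}\label{good}
Assume Condition~\ref{c1}, and let $k_n\ge1$ satisfy $k_n\log p=o(n)$. The event
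$\mathcal G$ on which the following bounds hold has probability tending to one:
\begin{align}
 &\|Xw\|/\sqrt n\ge c\|w\|-C\lambda_0\|w\|_1\quad\text{for all }w\in\R^p,\label{g1}\\
 &\max_{|T|\le k_n}\|\hSig_{TT}-\Sigma_{TT}\|\le C\sqrt{k_n}\,\lambda_0,\label{g2}\\
 &\|X^\top\eps\|_\infty+\|X_{-j}^\top e_j\|_\infty+\big|\|\eps\|^2-n\big|
 +\max_l\big|\|e_l\|^2-n\omega_l^2\big|\le Cn\lambda_0.\label{g3}
\end{align}
The constants depend only on $L$.
\end{lemma}

We always take $k_n$ of larger order than the sparsities and set sizes in use.

\begin{lemma}\label{las}
Under the assumptions of Theorem~\ref{lasso}, let $\tb$ be the lasso. There are a
nonrandom number $t_0$ and a nonrandom set $T\supset S$ with $|T|\le Cs$, such
that $\tb_j=t_0+\Op(n^{-1/2})$ and, with probability tending to one,
\[
 \hS\subset T,\qquad \|\tb-\beta\|\le C\sqrt s\,\lambda,\qquad
 \|\tb-\beta\|_\infty\le C\lambda.
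\]
\end{lemma}

\begin{lemma}\label{scr}
Under the assumptions of Theorem~\ref{sis}(a), $S\subset\hS$ with probability
tending to one. Moreover, both $\|P_A\eps\|^2$ and $\|P_{\hS}\eps\|^2$ equal
$\{1+\op(1)\}\,2(1-R^2)k\log(p/k)$.
\end{lemma}

\subsection{Proof of Theorem \ref{main}}

Work on $\mathcal G$ and on the event in Condition~\ref{c3}. Put
$\Delta=\beta_j-\tb_j$ and $\ell=1+\log\Lambda_j\le C\log p$. By \eqref{g2},
\eqref{g3} and Condition~\ref{c3}(c),
\begin{equation}\label{crude}
 \|P\eps\|^2+\|Pe_j\|^2+\|h\|^2\le C\bar d\log p=o(n),\qquad c\le v_l\le C\quad(l\in B).
\end{equation}

\medskip\noindent\emph{Part 1: The target column.}
Let $a,b,\kappa,\rho$ correspond to $l=j$ and $t=\tb_j$, so that
$\kappa=\omega_j\Delta$ is bounded. By \eqref{rot},
\[
 h=h_0-(\kappa/\rho)Pb,\qquad h_0=Pa/\rho-Qm.
\]
The objects $P$, $Pa$ and $h_0$ are functions of $(\tb_j,X_{-j},u,A)$.
Lemma~\ref{key} therefore gives
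\[
 \|Pb\|=\sqrt d+\Op(\sqrt\ell),\qquad |b^\top h_0|=\Op(\sqrt\ell)\|h_0\|,\qquad
 |b^\top Pa|=\Op(\sqrt\ell)\|Pa\|.
\]
Also $\|h_0\|\le\|h\|+\|Pb\|$ and $\|Pa\|\le\rho\|P\eps\|+|\kappa|\|Pb\|$. By
\eqref{crude}, each of $b^\top h_0$, $b^\top Pa$ and $\|Pb\|^2-d$ is
$\Op(\sqrt{\ell\bar d\log p})=\op(\sqrt n)$. Expanding with \eqref{rot} gives
\begin{align*}
 e_j^\top h/\omega_j&=\kappa D+\rho\,b^\top h_0-\kappa(\|Pb\|^2-d),\\
 \|Pe_j\|^2/\omega_j^2&=d+\kappa^2D_0+2\kappa\,b^\top Pa+(1-\kappa^2)(\|Pb\|^2-d).
\end{align*}
Since $QY=\eps-h$, it follows that
\begin{align}
 e_j^\top QY&=e_j^\top\eps-\omega_j^2\Delta D+\op(\sqrt n),\label{num}\\
 E_1:=\big|e_j^\top Qe_j-(n-d)\omega_j^2\big|&=\Op(\sqrt n+\Delta^2|D_0|)=\op(n).\label{E1}
\end{align}
Put $E_2=|e_j^\top QY|$.

\medskip\noindent\emph{Part 2: The discarded columns.}
Let $l\in B$, $u_l=y-\tb_lx_l$ and $b_l=b_l(\tb_l)$. Condition~\ref{c3}(b) and
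\eqref{rot} give
\[
 \|e_l-\omega_lb_l\|\le C\sqrt{\log p},\qquad
 \|Y-(u_l-\beta_jx_j)\|=|\tb_l|\|x_l\|\le C\sqrt{\log p}.
\]
Write $e_j=(\phi_{jl}/\phi_{jj})e_l+\bar e_l$. The vector $\bar e_l$ is a function
of $X_{-l}$. Both $\|\bar e_l\|$ and $\|QY\|$ are at most $C\sqrt n$. As
$l\notin\hS$, the matrix $Q$ is a function of $X_{-l}$ and $\hS\setminus\{l\}$.

Apply Lemma~\ref{key} to $\|Qb_l\|$, $b_l^\top Q\bar e_l$ and
$b_l^\top Q(u_l-\beta_jx_j)$. Take $\chi=(C_0+2)\log p$ and a union bound over
$l\in[p]$. With probability tending to one, for all $l\in B$,
\begin{equation}\label{other}
 \big|\phi_{ll}e_l^\top Qe_j-(n-d)\phi_{jl}/\phi_{jj}\big|
 +\big|\phi_{ll}e_l^\top QY\big|\le Cn\lambda_0.
\end{equation}

Let $\nu=X^\top Qe_j-(n-d)\omega_j^2\mathbf i_j$, where $\mathbf i_j$ is the $j$th
coordinate vector. Since $\nu_A=0$, we have
$\nu_{A^c}=(\Phi_{A^cA^c})^{-1}(\Phi\nu)_{A^c}$. For $l\in B$, the quantity
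$|(\Phi\nu)_l|$ is the first term in \eqref{other}, while
$|(\Phi\nu)_j|=\phi_{jj}E_1$. By Condition~\ref{c1}, $\nu$ is thus the sum of a
vector with entries at most $Cn\lambda_0$ in absolute value and a vector with
Euclidean norm at most $CE_1$. The same argument applies to $X^\top QY$, with
$E_2$ in place of $E_1$. Hence, for all $w\in\R^B$,
\begin{equation}\label{dual}
\begin{split}
 |w^\top X^\top Qe_j|&\le C_1n\lambda_0\|w\|_1+CE_1\|w\|,\\
 |w^\top X^\top QY|&\le C_1n\lambda_0\|w\|_1+CE_2\|w\|,
\end{split}
\end{equation}
where $C_1$ depends only on $L$ and $C_0$.

\medskip\noindent\emph{Part 3: The relaxed orthogonalization.}
For $w\in\R^B$ we have $QXw=X(w+w')$ for some $w'\in\R^A$. Since
$\|w'\|_1\le\sqrt d\,\|w+w'\|$ and $\sqrt{\bar d}\lambda_0\to0$, \eqref{g1} gives
\begin{equation}\label{re}
 \|QXw\|/\sqrt n\ge c\|w\|-C\lambda_0\|w\|_1.
\end{equation}
Put $\eta=\sqrt{s_0}\lambda_0+E_1/n=\op(1)$. We claim that for both estimators
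$z=Qe_j+QXw$, where $w\in\R^B$ satisfies
\begin{equation}\label{w}
 \|w\|+\|QXw\|/\sqrt n\le C\eta,\qquad \lambda_0\|w\|_1\le C\eta^2.
\end{equation}

For HOT, $w=(\gamma_j)_B-\widehat\gamma$. Comparing the objective at
$\widehat\gamma$ and at $(\gamma_j)_B$ gives
\[
 \frac{\|QXw\|^2}{2n}+\lambda_j\sum_{l\in B}v_l|w_l|
 \le\frac{|w^\top X^\top Qe_j|}{n}
 +2\lambda_j\sum_{l\in B\cap\operatorname{supp}\gamma_j}v_l|w_l|.
\]
Choose $c_z$ so that $c_z\min_lv_l\ge C_1+1$. Then \eqref{dual} yields
$\|QXw\|^2/(2n)+\lambda_0\|w\|_1\le C\eta\|w\|$. Substituting in \eqref{re} gives
$c\|w\|\le C\sqrt{\eta\|w\|}+C\eta\|w\|$, and \eqref{w} follows.

For double selection, $w$ has at most $Cs_0$ nonzero entries, and so does
$\check w=(\gamma_j-\check\gamma)_B$. For such vectors, \eqref{re} and
\eqref{dual} give $\|w\|\le C\|QXw\|/\sqrt n$ and
$|w^\top X^\top Qe_j|\le C\sqrt n\,\eta\|QXw\|$. By \eqref{check},
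$\|QX\check w\|\le C\sqrt n\,\eta$. The least squares property gives
$\|z\|\le\|Qe_j+QX\check w\|$, so that
$\|QXw\|^2\le Cn\eta^2+C\sqrt n\,\eta\|QXw\|$. Together with
$\|w\|_1\le C\sqrt{s_0}\|w\|$, this proves \eqref{w}.

\medskip\noindent\emph{Part 4: Conclusion.}
By \eqref{crude} and \eqref{w}, $\|z-e_j\|=\op(\sqrt n)$. Hence $\|z\|^2$ and
$z^\top x_j$ both equal $n\omega_j^2\{1+\op(1)\}$, which proves the claim on
$\tau_j$. By \eqref{dual} and \eqref{w},
\[
 |z^\top Y-e_j^\top QY|\le Cn\eta^2+C\eta E_2.
\]
The last term is $\op(1)|e_j^\top QY|$. By \eqref{E1} and Condition~\ref{c2},
$n\eta^2=\op(\sqrt n)+\Op(\Delta^4D_0^2/n)$. Now insert \eqref{num} into
$\hb_j-\beta_j=z^\top Y/z^\top x_j$. \qed

\subsection{Proof of Theorem \ref{sis}}

We first check Condition~\ref{c3}, with $\bar d=|S|+k$, for any initial segment
that has length at most $\bar d$ and contains $S$. Such a segment has $Qm=0$ and
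$\beta_B=0$. Also $|\beta_j|\le C$, because $\sigma_y\le C$. For SIS the anchors
are zero and $\Lambda_l=n$, so the condition holds.

For HOLP we use $\operatorname{tr}\Sigma=p$ and $\|\Sigma\|\le L$. Bernstein's
inequality on a net of the unit sphere of $\R^n$ gives, with probability tending
to one,
\begin{equation}\label{XX}
 \|XX^\top/p-I_n\|\le C\sqrt{n/p}.
\end{equation}
Thus $|\tb_l|\le Cn/p\le C/n$, $\|r\|\ge c\sqrt n/p$ and
$1\le x_l^\top Gx_l+q'\le2$ for all $l$. We may take $|I|=Cn/p$ and
$K=Cp/\sqrt n$. Then $\Lambda_l\le Cn^{3/2}$, and the condition holds again.

In both cases $D=D_0=\op(n)$ and $\tb_jD=\op(1)$. Theorem~\ref{main} becomes
\begin{equation}\label{sisexp}
 \sqrt n(\hb_j-\beta_j)=W_j-\{1+\op(1)\}\beta_jD/\sqrt n+\op(1).
\end{equation}
Since $d=O(k)$, Lemma~\ref{scr} proves (a).

For (b), put $\Gamma=2(1-R^2)k\log(p/k)=o(n)$ and fix $0<\delta<c_0/(1+c_0)$.
Apply Lemma~\ref{scr} with $k$ and with $k'=\lfloor\delta k\rfloor$. The segments
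are nested. Hence every segment of length at most $|S|+k'$ has criterion at least
\[
 n\log\|\eps\|^2-\{\delta+\op(1)\}\Gamma.
\]
The segment of length $|S|+k$ has criterion at most
\[
 n\log\|\eps\|^2-\{c_0/(1+c_0)+\op(1)\}\Gamma.
\]
So, with probability tending to one, the minimizer contains the segment of length
$|S|+k'$. It then contains $S$, and $D\ge\{\delta+\op(1)\}\Gamma$. Since
$\Gamma/\sqrt n\to\infty$, \eqref{sisexp} proves (b). \qed

\subsection{Proof of Theorem \ref{lasso}}

We check Condition~\ref{c3} with $\bar d=Cs$. Lemma~\ref{las} gives (b), since
$\tb_l=0$ on $B$. It also gives (c), since
$\|Qm\|\le\|X_{-j}(\tb-\beta)_{-j}\|\le C\sqrt{s\log p}$ by \eqref{g2}.

For $l\in B$ the anchor is zero, and we take $\Lambda_l=1$ for $l\ne j$. For
$l=j$, we have $\|r\|=\sqrt n\{1+\op(1)\}$ and
$0<x_j^\top Gx_j=\|Qx_j\|^2\le Cn$. We may therefore take $K=C\sqrt n$ and
$I=[t_0\pm N_n/\sqrt n]$, for any $N_n\to\infty$. Then $\Lambda_j\le CN_n$.
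Condition~\ref{c3} holds if $N_n$ grows slowly enough.

The vector $h$ lies in the span of $X_T$. As $T$ is nonrandom,
$\|P_T\eps\|^2=\Op(s)$. By \eqref{crude},
\[
 |D|\le\|P_T\eps\|\|h\|+d=\Op(s\sqrt{\log p}),\qquad D_0=\Op(s).
\]
Since $|\tb_j-\beta_j|\le C\lambda_0$, the second term of \eqref{exp} is
$\Op(s\log p/n)$. The last is $\Op(s^2\log^2p/n^{7/2})$. Both vanish. \qed

\subsection{Proof of Theorem \ref{omit}}

Let $T$ be the set of the $s$ other signals, and put $\eps'=\eps+\theta x_j$. Let
$\beta_T+H$ be the lasso of $y$ on $X_T$. We have
$\|\hSig_{TT}-I_s\|=\Op(\sqrt{s/n})$, so the optimality conditions give
$\|H\|=\Op(\sqrt s\lambda)$. The residual has norm
$\sqrt{n(1+\theta^2)}\{1+\op(1)\}$. It is independent of the columns outside
$T\cup\{j\}$. For large $c_\lambda$, its inner products with these columns are all
below $n\lambda$ in absolute value, with probability tending to one. Then
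$\beta_T+H$ is the lasso on $X_{-j}$, and $A=\hS\subset T$.

Condition~\ref{c3} holds with $\bar d=s$, zero anchors and $\Lambda_l=1$. Indeed,
$\hS$ is a function of $(X_{-j},y)$, and deleting an unselected column does not
change it. Also $D_0=\Op(s)$.

Put $\xi=X_T^\top\eps/\sqrt n$, $\xi'=X_T^\top\eps'/\sqrt n$ and
$\delta=\sqrt n(I_s-\hSig_{TT})H$. Then $\|\delta\|^2=\Op(s^2\log p/n)=\op(s)$.
The optimality conditions say that $\beta_l+H_l$ is obtained by soft thresholding
$\lambda+(\xi_l'+\delta_l)/\sqrt n$ at level $\lambda$. So the set of missed
signals is
\[
 U=T\setminus A=\{l\in T:-2\sqrt n\lambda\le\xi_l'+\delta_l\le0\}.
\]
Given $(\eps,x_j)$, the pairs $(\xi_l,\xi'_l)$ are independent, identically
distributed and Gaussian. Their variances tend to $1$ and $1+\theta^2$, and their
covariance tends to $1$. Since $\sqrt n\lambda\to\infty$, the set $U$ differs from
$\{l:\xi'_l\le0\}$ in $\op(s)$ indices. The law of large numbers and the
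Cauchy--Schwarz inequality give
\[
 \sum_{l\in U}\xi_l=-\frac{s}{\sqrt{2\pi(1+\theta^2)}}+\op(s).
\]
Now $Qm=\lambda QX_U\mathbf 1$, so
\[
 D=D_0-\sqrt n\lambda\sum_{l\in U}\xi_l+\lambda\,\eps^\top PX_U\mathbf 1.
\]
As $A$ and $U$ are disjoint,
$\|PX_U\mathbf 1\|\le C\sqrt{ns}\,\|\hSig_{TT}-I_s\|=\Op(s)$. Also
$\|P\eps\|=\Op(\sqrt s)$. The last term is therefore
$\Op(\lambda s^{3/2})=\op(\sqrt n\lambda s)$. Hence
$D=\{1+\op(1)\}\sqrt n\lambda s/\sqrt{2\pi(1+\theta^2)}$ and $D_0=\op(D)$.
Theorem~\ref{main} with $\tb_j=0$ completes the proof. \qed

\section{Additional technical details}

\subsection{Proof of Lemma \ref{key}}

Condition on $X_{-l}$, and write $x=x_l$. By a union bound it suffices to treat one
map $f_i$, so $F$ depends only on $(t,u)$. Let $\mathcal E$ be the set of
$(t,u,x)$ with $|t-\beta_l|\le C_0$ and $|F(b_l(t))-\bar F|>5\sqrt\chi$. At $t=0$,
the vector $b_l(0)$ is standard Gaussian and independent of $u$. By Gaussian
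concentration, the case $\tb_l=0$ contributes at most $2\exp(-\chi)$.

For the other case, fix an affine piece of $r$ and an affine piece of $q$, and
extend both affinely. Put
\[
 \Psi(t,u,x)=x^\top r(u)-q(t),\qquad J=x^\top Gx+q'.
\]
On the smooth hypersurface $\{\Psi=0,\ r(u)\ne0,\ J\ne0\}$, consider the Leray
measure $\mu$, which is surface measure divided by $\|\nabla\Psi\|$. For fixed
$(t,u)$, the function $\Psi$ is affine in $x$ with gradient $r(u)$. Therefore
\[
 d\mu=dt\,du\,\mathcal H^{n-1}(dx)/\|r(u)\|,
\]
where $\mathcal H^{n-1}$ is Lebesgue measure on the hyperplane
$\{x:x^\top r(u)=q(t)\}$.

The map $(t,u,x)\mapsto(t,y,x)$ with $y=u+tx$ preserves volume, and hence
preserves the Leray measure. In the new coordinates $\Psi$ is affine in $t$ with
slope $-J$. The hypersurface is thus a graph over $(x,y)$, and
$d\mu=dx\,dy/|J|$. Where $|J|\le K\|r(u)\|$, the two expressions give
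\[
 dx\,dy\le K\,dt\,du\,\mathcal H^{n-1}(dx).
\]
The pieces are disjoint in $(t,u)$, so we may sum over them. If $\varphi$ is the
density of $(x,y)$, the probability in question is at most
\begin{equation}\label{KR}
 K\int_I dt\int_{r(u)\ne0}du\int_{x^\top r(u)=q(t)}
 \mathbf 1_{\mathcal E}(t,u,x)\,\varphi(x,u+tx)\,\mathcal H^{n-1}(dx).
\end{equation}

For fixed $t$, the function $\varphi(x,u+tx)$ is the joint density of $x$ and
$u=y-tx$. Let $\varphi_t$ be the marginal density of $u$. By \eqref{rot}, $x$
equals a function of $(t,u)$ plus $(\omega_l/\rho)b_l(t)$. The hyperplane
therefore has the form $b_l(t)^\top\bar r=\zeta$, where $\bar r=r(u)/\|r(u)\|$ and
$\zeta$ depends on $(t,u)$. For $|t-\beta_l|\le C_0$, the inner integral in
\eqref{KR} equals
\[
 \varphi_t(u)\,\frac{\rho\exp(-\zeta^2/2)}{\omega_l\sqrt{2\pi}}\,
 \PP\big\{|F(g+(\zeta-g^\top\bar r)\bar r)-\bar F|>5\sqrt\chi\big\},
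 \qquad g\sim N(0,I_n),
\]
and $\rho/\omega_l\le C$. If $|\zeta|>\sqrt{2\chi}$, the exponential factor is at
most $\exp(-\chi)$. Otherwise the event forces $|F(g)-\bar F|>\sqrt{2\chi}$ or
$|g^\top\bar r|>\sqrt{2\chi}$, because $3\sqrt2<5$. It then has probability at
most $4\exp(-\chi)$. So \eqref{KR} is at most $CK|I|\exp(-\chi)$. \qed

\subsection{Proof of Lemma \ref{good}}

By \cite[Theorem~1]{RWY}, with probability at least $1-C\exp(-cn)$,
\[
 \|Xw\|/\sqrt n\ge\tfrac14\|\Sigma^{1/2}w\|-9\max_l\Sigma_{ll}^{1/2}\,\lambda_0\|w\|_1
 \quad\text{for all }w.
\]
This gives \eqref{g1}. Bernstein's inequality and a union bound give \eqref{g3}.
The same argument, applied to a $1/4$-net of the unit sphere of each $\R^T$, gives
\eqref{g2}. \qed

\subsection{Proof of Lemma \ref{las}}

In this proof the constants depend only on $L$, once $n$ is large. Put
$H=\tb-\beta$ and $r=\eps-XH$. Take $c_\lambda$ so large that
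$\|X^\top\eps\|_\infty\le n\lambda/4$ on $\mathcal G$.

\medskip\noindent\emph{Part 1: Error and sparsity.}
On $\mathcal G$, the basic inequality for the lasso gives
$\|XH\|^2/n+\lambda\|H\|_1\le C\sqrt s\lambda\|H\|$. With \eqref{g1}, it follows
that $\|H\|+\|XH\|/\sqrt n\le C\sqrt s\lambda=o(1)$. In particular,
$\|r\|\le2\sqrt n$. Let $V=\{l:|x_l^\top r|\ge n\lambda/2\}$, which contains
$\hS$. For $V'\subset V$ with $|V'|\le k_n$, \eqref{g2} gives
\[
 |V'|\lambda^2/16\le\|X_{V'}^\top XH/n\|^2\le Cs\lambda^2.
\]
As $k_n/s\to\infty$, we get $|V|\le Cs$. By \eqref{g2}, the lasso solution is then
unique on $\mathcal G$.

\medskip\noindent\emph{Part 2: The supremum norm.}
Let $\beta^{(l)}$ minimize the lasso objective subject to
$\beta^{(l)}_l=\beta_l$, and let $r^{(l)}$ be its residual. This is a lasso of
$X_{-l}\beta_{-l}+\eps$ on $X_{-l}$, so Part~1 applies to it on $\mathcal G$. Also
$r^{(l)}$ is independent of $e_l$. Hence, with probability tending to one, for all
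$l$,
\[
 |x_l^\top r^{(l)}|\le\|\gamma_l\|_1n\lambda+|e_l^\top r^{(l)}|\le Cn\lambda.
\]
Put $\delta=\tb-\beta^{(l)}$. Monotonicity of the subdifferential in each
coordinate other than $l$ gives
\[
 \|X\delta\|^2=\delta^\top X^\top(r^{(l)}-r)\le\delta_l\,x_l^\top(r^{(l)}-r)\le Cn\lambda|\delta_l|.
\]
The vector $\delta$ has at most $Cs$ nonzero entries, so
$\|X\delta\|^2\ge cn\|\delta\|^2$. Thus $|\tb_l-\beta_l|=|\delta_l|\le C\lambda$.

\medskip\noindent\emph{Part 3: A nonrandom set containing $\hS$.}
Take $(X,\eps)$ and $(X',\eps')$ in $\mathcal G$. Put $\delta=H-H'$ and
$\mathsf d=\|X-X'\|_F+\|\eps-\eps'\|$. Monotonicity gives
$\delta^\top(X^\top r-X'^\top r')\ge0$. Since
$r-r'=\eps-\eps'-X\delta-(X-X')H'$, this implies
\[
 \|X\delta\|^2\le\mathsf d\,\|X\delta\|+2\sqrt n\,\mathsf d\,\|\delta\|\le C\mathsf d\,\|X\delta\|.
\]
Hence $\sqrt n\|\delta\|+\|r-r'\|\le C\mathsf d$. So $\tb_j$ and each
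$x_l^\top r/n$ are $Cn^{-1/2}$-Lipschitz functions of $(X,\eps)$ on $\mathcal G$.
Extend them to the whole space with the same Lipschitz constants, and let $t_0$
and $\mu_l$ be the means of the extensions. Gaussian concentration gives
$\tb_j=t_0+\Op(n^{-1/2})$. It also gives, with probability tending to one and for
large $c_\lambda$,
\[
 \max_l|x_l^\top r/n-\mu_l|\le C\lambda_0\le\lambda/4.
\]
On this event the nonrandom set $T_1=\{l:|\mu_l|\ge3\lambda/4\}$ satisfies
$\hS\subset T_1\subset V$. So $|T_1|\le Cs$, and we take $T=T_1\cup S$. \qed

\subsection{Proof of Lemma \ref{scr}}

Put $T=S\cup\{j\}\cup\{l:|(\Sigma\beta)_l|>n^{-1/2}\}$ and
$\vartheta=\sqrt{2\log(p/k)}\asymp\sqrt{\log p}$. Define
\[
 Z_l=\frac{x_l^\top y}{\sigma_y\sqrt n},\qquad \xi_l=\frac{x_l^\top\eps}{\sqrt n},
 \qquad V_l=\xi_l-\frac{Z_l}{\sigma_y}.
\]
By \eqref{XX} and $p\ge n^2$, the rescaled HOLP score $p\tb_l/(\sigma_y\sqrt n)$
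differs from $Z_l$ by at most $C$. It therefore suffices to treat any ranking by
scores within $C$ of $|Z_l|$.

Bernstein's inequality gives $\max_{l\notin T}(|Z_l|+|\xi_l|)\le C\vartheta$ and
$\min_{l\in S}|Z_l|/\vartheta\to\infty$, with probability tending to one. Since
$|T\setminus S|=o(k)$, we have $S\subset\hS$. The set $F=\hS\setminus T$ has
$k\{1+o(1)\}$ elements.

\medskip\noindent\emph{Part 1: The selection threshold.}
Fix a small $\eta>0$. Given $y$, the vector $(Z_l)_{l\notin T}$ is Gaussian. Its
covariance is a submatrix of
\[
 \frac{\|y\|^2}{n\sigma_y^2}\big(\Sigma-\sigma_y^{-2}\Sigma\beta\beta^\top\Sigma\big).
\]
With probability tending to one, its means are $O(1)$ and its variances are
$1+o(1)$. The matrix of its absolute correlations then has bounded spectral norm,
by Condition~\ref{c1}. Let $N$ count the $l\notin T$ with
$|Z_l|>(1-\eta)\vartheta$. Then $\E(N\mid y)/k\to\infty$.

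For jointly Gaussian variables with correlation $\varrho$, any square integrable
functions of them have correlation at most $|\varrho|$ \cite{Geb}. It follows that
$\operatorname{Var}(N\mid y)\le C\,\E(N\mid y)$. So $N\ge|S|+k$ with probability
tending to one, and then
\[
 F\subset H:=\{l\notin T:|Z_l|\ge(1-2\eta)\vartheta\}.
\]

\medskip\noindent\emph{Part 2: The selected noise scores.}
For $l,l'\notin T$, any fixed linear combination $\mathcal Z$ of $Z_l,V_l,Z_{l'}$
is a normalized sum of independent, identically distributed sub-exponential
variables, and has mean $O(1)$. If its variance is at most $\bar v+o(1)$, the
Chernoff bound and $\log p=o(n)$ give
\[
 \PP(\mathcal Z\ge t\vartheta)\le(k/p)^{t^2/\bar v-o(1)}\qquad\text{for fixed }t,\bar v>0.
\]
Up to $O(1/n)$, the variable $Z_l$ has variance $1$, and $V_l$ is uncorrelated
with it and has variance at most $1$. To the same accuracy, $Z_l\pm Z_{l'}$ has
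variance at most $4-2/L$, because $|\Sigma_{ll'}|\le1-1/L$ for $l\ne l'$. For
small $\eta$, each of the following events therefore has probability $o(k/p)$:
\[
 \{|Z_l|>(1+\eta)\vartheta\},\qquad \{l\in H,\ |V_l|>3\sqrt\eta\,\vartheta\},
 \qquad \{l,l'\in H\}\quad(l\ne l').
\]
For the second event we use $\pm(1-2\eta)Z_l\pm3\sqrt\eta\,V_l$ and
$(1-2\eta)^2+9\eta>1$. For the third we use $\pm Z_l\pm Z_{l'}$.

By the first two bounds, all but $\op(k)$ indices $l\in F$ have
$|\xi_l|=\{1+O(\sqrt\eta)\}\vartheta/\sigma_y$. The others have
$|\xi_l|\le C\vartheta$. As $\eta$ is arbitrary,
\begin{equation}\label{xiF}
 \|\xi_F\|^2=\{1+\op(1)\}\,k\vartheta^2/\sigma_y^2.
\end{equation}

\medskip\noindent\emph{Part 3: The projection.}
The third bound, together with $\|\Sigma\|_\infty\le L$, $|T|=O(k)$ and
$\max_l\PP(l\in H)\to0$, gives
\[
 \sum_{l\in H\cup T}\ \sum_{l'\in H\setminus\{l\}}|\Sigma_{ll'}|=\op(k).
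\]
Let $A'$ be $A$ or $\hS$, and view $\xi_F$ as a vector in $\R^{A'}$. The vector
$\Sigma_{A'A'}\xi_F-\xi_F$ has supremum norm at most $C\vartheta$ and $L_1$-norm
$\op(k\vartheta)$. Its squared Euclidean norm is thus $\op(k\vartheta^2)$. Since
$T$ is nonrandom, we also have $\|\xi_{A'}-\xi_F\|^2\le\|\xi_T\|^2=\Op(k)$. By
\eqref{g2} and the bounds on the spectrum of $\Sigma$,
\[
 \|P_{A'}\eps\|^2=\xi_{A'}^\top(\hSig_{A'A'})^{-1}\xi_{A'}=\|\xi_F\|^2+\op(k\vartheta^2).
\]
With \eqref{xiF} and $\sigma_y^{-2}=1-R^2$, this proves the lemma. \qed

\end{document}
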